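# THE OPTIMAL ERROR TOLERANCE OF INEXACT FORWARD–BACKWARD METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated forward–backward methods minimize the sum of a smooth convex function and a convex function accessed through its proximal operator. When the $k$-th proximal subproblem is solved up to an error $\epsilon_k$ in its objective value, the standard analyses retain the $\mathcal O(1/k^2)$ rate for $\epsilon_k=\mathcal O(k^{-p})$ with $p>4$. We show that $p>2$ suffices if long proximal steps are allowed, and we find the exact threshold. With exact gradients and nonincreasing tolerances, a deterministic method on an infinite-dimensional Hilbert space can guarantee the $\mathcal O(1/k^2)$ rate if and only if $\epsilon_k=\mathcal O(1/(k^2\log\log k))$. In the same setting we determine, up to universal constants, the best worst-case error for every number of oracle calls and every fixed tolerance. The upper bound is attained by a new algorithm which uses only Euclidean proximal steps, while the lower bound allows arbitrary steplengths and variable metrics. For a power-law model of the cost of Euclidean proximal steps, we also determine the optimal total work up to logarithmic factors.

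**Key words.** Convex optimization, forward–backward algorithms, inexact proximal operator, variable metric, oracle complexity.

**AMS subject classifications.** 65K05, 90C25, 90C60.

## 1. Introduction.

Many models in imaging and statistical learning lead to the problem

$$\min_{x\in\mathcal H}F(x)\equiv f(x)+g(x),\tag{1.1}$$

where $\mathcal H$ is a real Hilbert space, $f$ and $g$ are convex, and $\nabla f$ is $L$-Lipschitz continuous. Forward–backward (FB) methods alternate evaluations of $\nabla f$ with subproblems of the form

$$\operatorname{prox}^D_{\alpha g}(w)=\arg\min_{x\in\mathcal H}\ \mathcal P_{\alpha,D}(x;w)\equiv g(x)+\frac1{2\alpha}\|x-w\|_D^2,\tag{1.2}$$

where $\alpha>0$ is a steplength and the operator $D$ defines a metric. If a minimizer lies within distance $R$ of the starting point, accelerated FB methods such as FISTA [4] reduce the objective error to $\mathcal O(LR^2/k^2)$ in $k$ iterations.

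For many regularizers, including the Total Variation, (1.2) has to be solved iteratively. The most basic guarantee that an inner solver can offer is a point $\tilde x$ such that

$$\mathcal P_{\alpha,D}(\tilde x;w)\le\min_x\mathcal P_{\alpha,D}(x;w)+\epsilon.\tag{1.3}$$

This is the type 1 approximation of Salzo and Villa [16]. Under (1.3), the error bound of Schmidt, Le Roux and Bach [17] for the accelerated method is of order $LR^2/k^2+k^2\epsilon$, and the rate $\mathcal O(1/k^2)$ is recovered for tolerances $\epsilon_k=\mathcal O(k^{-p})$ with $p>4$. Bonettini, Rebegoldi and Ruggiero [6] admit variable metrics and prove an $o(1/k^2)$ rate and weak convergence of the iterates, again for $p>4$. They stress the sensitivity of inertial methods to errors and propose variable metrics as a practical way to make up for it. Their work raises two questions. Is this sensitivity a necessary price of acceleration? Can a variable metric reduce it in the worst case?

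For errors in the first order oracle of $f$, Devolder, Glineur and Nesterov [7] proved that fast methods must accumulate errors. For proximal errors, one can trade speed for stability [1], or strengthen the criterion. If $(w-\tilde x)/\alpha$ is required to be an $\epsilon$-subgradient of $g$ at $\tilde x$, then $p>3$ suffices for FISTA [18]. With this stronger criterion, the sliding method of Lan and Zhou [12] works with $p=2$ when $g$ is the indicator of a compact convex set. Criteria based on primal-dual pairs are studied in [3]. All these stronger criteria supply a nearly tight affine minorant of $g$, which (1.3) does not. In the opposite direction, Garber [9] has shown that weak proximal oracles do not support acceleration. For (1.3) itself, we know of no earlier $\mathcal O(1/k^2)$ guarantee on general convex problems with $p<3$, and of no matching lower bound.

In this paper we answer both questions. Let $\mathcal E(N,\epsilon)$ be the smallest worst-case objective error of a deterministic method which makes at most $N$ exact gradient calls and $N$ proximal calls satisfying (1.3), with steplengths and metrics of its choice. The precise definition is in Section 2.2.

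**Theorem 1.1.** *Let $\mathcal H$ be infinite-dimensional. For all $L,R>0$, $N\ge1$ and $\epsilon\ge0$,*

$$\mathcal E(N,\epsilon)\asymp\frac{LR^2}{N^2}+\epsilon\,\log_2\!\big(2+\log_\omega N\big),\qquad\omega=2+\frac{\epsilon N^2}{LR^2},\tag{1.4}$$

*where $\asymp$ hides only universal constants. The upper bound holds in every Hilbert space and uses only the Euclidean metric.*

Thus proximal errors need only be amplified by a factor $\log\log N$, and this factor cannot be removed. For $L=R=1$ and $\epsilon=N^{-p}$, the optimal error is of order $N^{-\min\{p,2\}}$ if $p\ne2$, and of order $N^{-2}\log\log N$ if $p=2$.

**Theorem 1.2.** *Suppose that the $k$-th proximal call has tolerance $\epsilon_k$, where $\{\epsilon_k\}$ is nonincreasing.*

*(i) Let $\mathcal H$ be infinite-dimensional and fix $L,R>0$. Some deterministic method has error $\mathcal O(1/k^2)$ after at most $k$ calls of each kind, uniformly over all problems and admissible answers, if and only if $\epsilon_k=\mathcal O(1/(k^2\log\log k))$.*

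*(ii) If $\epsilon_k=o(1/(k^2\log\log k))$, there is a method which, on every solvable problem in any Hilbert space, has error $o(1/k^2)$ and outputs converging strongly to a minimizer.*

We complement these theorems with two further results.

- The exponent 4 in [6, 17] cannot be lowered in a uniform guarantee as long as the steplengths are bounded above and the metrics are bounded below (Proposition 4.1). Long steps are therefore essential.
- Long steps may be expensive, but the gain survives when their cost is counted. If a Euclidean proximal call costs $1+(\alpha/\epsilon)^\gamma$, with $0<\gamma\le1$, then the optimal work for accuracy $\delta$ is $\delta^{-(1+3\gamma)/2}$ up to logarithmic factors (Theorem 5.1). The tolerances of [6, 17] give the exponent $(1+p\gamma)/2$ with $p>4$.

Our algorithm rests on the observation that (1.3) supplies a *concave quadratic* minorant of $g$. We show that $m$ further calls divide its curvature by $m$ while lowering it by at most $4\epsilon$, whatever the value of $m$. Applying this operation to doubly exponentially growing batches of minorants produces the factor $\log\log N$.

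Several ingredients are borrowed. The outer iteration follows the accelerated schemes of Nesterov [15] and Auslender and Teboulle [2]. The proof of Lemma 3.1 uses the argument of [7] for the nonaccelerated gradient method, and the batching resembles the technique of Bentley and Saxe [5]. The lower bound uses a resisting oracle [14] and a simplex, as do the lower bounds for conditional gradient methods [10].

Section 2 contains the assumptions and the oracle model. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds and completes the proofs of Theorems 1.1 and 1.2. Section 5 deals with the total inner work, and Section 6 concludes.

## 2. Problem formulation and preliminaries.

### 2.1. Notations.

A *metric* is a bounded self-adjoint operator $D$ such that $D\succeq\eta\mathcal I$ for some $\eta>0$, and $\|x\|_D^2=\langle Dx,x\rangle$. We write $\tilde x\approx_\epsilon\operatorname{prox}^D_{\alpha g}(w)$ when (1.3) holds, and we omit $D$ when it is the identity $\mathcal I$. The projection onto a closed convex set $Y$ is denoted by $P_Y$, and $F^*$ is the minimum of $F$.

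### 2.2. Problem formulation.

We work under the hypotheses of [6].

**Assumption 1.** *The function $g:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. The function $f$ is convex and differentiable, with $L$-Lipschitz continuous gradient, on a closed convex set $Y\supseteq\operatorname{dom}(g)$.*

We set $F=\infty$ outside $\operatorname{dom}(g)$.

**Definition 2.1.** *A* method *knows $Y$, $L$, $R$, the tolerances and a starting point $x^{(0)}$. It makes calls of two kinds:*

- *a* gradient call *at $x\in Y$ returns $f(x)$, $\nabla f(x)$ and $g(x)$;*
- *a* proximal call *$(w,\alpha,D)$ with tolerance $\epsilon$ returns an arbitrary $\tilde x\approx_\epsilon\operatorname{prox}^D_{\alpha g}(w)$.*

*Each call, and the final output $\hat x\in\mathcal H$, is a deterministic function of the previous answers. The worst-case error of a method is the supremum of $F(\hat x)-F^*$ over all admissible answers and all problems satisfying Assumption 1 with a minimizer within distance $R$ of $x^{(0)}$. The number $\mathcal E(N,\epsilon)$ is the infimum of this error over methods making at most $N$ calls of each kind, with tolerance $\epsilon$.*

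Our algorithm uses no function values. They are included only to strengthen the lower bounds.

### 2.3. Quadratic minorants.

Let $M_\alpha(w)=\min_x\mathcal P_\alpha(x;w)$ be the Moreau envelope of $g$, and define

$$q_{\alpha,w}(x)=M_\alpha(w)-\frac1{2\alpha}\|x-w\|^2 .$$

**Lemma 2.1.** *(i) The function $q_{\alpha,w}$ is the largest minorant of $g$ of the form $\mathrm{const}-\|\cdot-w\|^2/(2\alpha)$.*

*(ii) We have $\tilde x\approx_\epsilon\operatorname{prox}_{\alpha g}(w)$ if and only if $q_{\alpha,w}(\tilde x)\ge g(\tilde x)-\epsilon$. In this case $\|\tilde x-\operatorname{prox}_{\alpha g}(w)\|^2\le2\alpha\epsilon$, and*

$$\mathcal P_\alpha(x;w)\ge\mathcal P_\alpha(\tilde x;w)+\frac1{4\alpha}\|x-\tilde x\|^2-2\epsilon\qquad\forall x\in\mathcal H.\tag{2.1}$$

*(iii) Let $c,a_1,\dots,a_r>0$, $a=\sum_ia_i$ and $\bar w=\frac1r\sum_iw_i$. Then*

$$\sum_{i=1}^ra_i\,q_{a_i/c,\,w_i}\le a\,q_{a/(rc),\,\bar w}.$$

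*Proof.* Part (i) and the equivalence in (ii) restate the definitions. Let $p=\operatorname{prox}_{\alpha g}(w)$. Strong convexity gives

$$\mathcal P_\alpha(x;w)\ge M_\alpha(w)+\frac1{2\alpha}\|x-p\|^2.\tag{2.2}$$

Taking $x=\tilde x$ proves the distance bound. Inequality (2.1) follows from (2.2), from $M_\alpha(w)\ge\mathcal P_\alpha(\tilde x;w)-\epsilon$, and from $\|x-p\|^2\ge\frac12\|x-\tilde x\|^2-\|\tilde x-p\|^2$.

In (iii), the left-hand side divided by $a$ is a minorant of $g$ of the form $\mathrm{const}-\frac{rc}{2a}\|\cdot-\bar w\|^2$, so (i) applies. □

## 3. Algorithm and convergence analysis.

### 3.1. The proposed algorithm: FMFB.

We first describe the subroutine which replaces a minorant $q_{\alpha,w}$ by a flatter one, $q_{m\alpha,w'}$. It makes exactly $m$ proximal calls.

---

**Algorithm 1** $\mathrm{Flatten}(w,\alpha,m,\epsilon)$, for an integer $m\ge2$

Compute $u_0\approx_\epsilon\operatorname{prox}_{\alpha g}(w)$.

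FOR $i=0,\dots,m-2$

- STEP 1. Compute $v_i\approx_\epsilon\operatorname{prox}_{m\alpha g}\big(mw-(m-1)u_i\big)$.
- STEP 2. Set $u_{i+1}=u_i+(v_i-u_i)/(2m-1)$.

END. Return $w'=mw-\sum_{i=1}^{m-1}u_i$.

---

The main algorithm depends on a *schedule* of integers $r_j,m_j\ge2$, $j\ge0$. Define

$$n_0=1,\quad n_{j+1}=r_jn_j,\qquad c_0=2L,\quad c_{j+1}=\frac{r_jc_j}{m_j},\qquad J(k)=\max\{j:n_j\le k\}.$$

To run $K$ iterations, we need a parameter $\Lambda$ such that

$$\Lambda\ge c_0+\sum_{j=0}^{J(K)}(r_j-1)c_j.\tag{3.1}$$

The algorithm maintains lists $\mathcal S_0,\mathcal S_1,\dots$ of pairs $(a,w)$. A pair in $\mathcal S_j$ stands for the function $a\,q_{a/c_j,w}$, whose Hessian is $-c_j\mathcal I$. We call $a$ its *weight* and $w$ its *center*.

---

**Algorithm 2** Flattened Minorant Forward–Backward method (FMFB)

Choose $x^{(0)}\in\mathcal H$ and tolerances $\epsilon_k\ge0$. Set $z^{(0)}=x^{(0)}$ and let all lists be empty.

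FOR $k=1,2,\dots$

- STEP 1. Set $\theta_k=2/(k+1)$ and $y^{(k)}=(1-\theta_k)x^{(k-1)}+\theta_kP_Y(z^{(k-1)})$.
- STEP 2. Set $\alpha_k=k/(2L)$ and $w^{(k)}=z^{(k-1)}-\alpha_k\nabla f(y^{(k)})$. Compute $p^{(k)}\approx_{\epsilon_k}\operatorname{prox}_{\alpha_kg}(w^{(k)})$.
- STEP 3. Set $x^{(k)}=(1-\theta_k)x^{(k-1)}+\theta_kp^{(k)}$ and append $(k,w^{(k)})$ to $\mathcal S_0$.
- STEP 4. For $j=0,1,\dots$, as long as $\mathcal S_j$ contains $r_j$ pairs: let $a$ be the sum of their weights and $\bar w$ the arithmetic mean of their centers, empty $\mathcal S_j$, and append to $\mathcal S_{j+1}$ the pair
$$\big(a,\ \mathrm{Flatten}(\bar w,\ a/(r_jc_j),\ m_j,\ \epsilon_k)\big).$$
- STEP 5. Set
$$z^{(k)}=\frac{\Lambda x^{(0)}-\sum_{i=1}^ki\,\nabla f(y^{(i)})-\sum_j\sum_{(a,w)\in\mathcal S_j}c_jw}{\Lambda-\sum_jc_j|\mathcal S_j|}.$$

END

---

The lists behave like the digits of a counter. A pair enters $\mathcal S_j$ at iteration $k$ exactly when $n_j$ divides $k$, and its weight is the sum of the integers in $(k-n_j,k]$. After iteration $k$ we have $|\mathcal S_j|\le r_j-1$, and $\mathcal S_j$ is empty for $j>J(k)$. Hence, by (3.1), the denominator in Step 5 is at least $2L$ for $k\le K$.

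Since $\theta_1=1$, we have $x^{(k)}\in\operatorname{dom}(g)$ and $y^{(k)}\in Y$ for all $k\ge1$. Thus the algorithm is well defined. Only the length, the total weight and the sum of the centers of each list need to be stored.

### 3.2. Convergence analysis.

#### 3.2.1. Two fundamental lemmas.

The essential point of the first lemma is that the loss does not depend on $m$.

**Lemma 3.1.** *The output $w'$ of Algorithm 1 satisfies*

$$q_{m\alpha,w'}(x)\ge q_{\alpha,w}(x)-4\epsilon\qquad\forall x\in\mathcal H.$$

*Proof.* Let $\nu=(m-1)/(m\alpha)$ and $\kappa=(m-1)\nu$, and define

$$\mathcal L(x,u)=g(x)+\frac1{2\alpha}\|x-w\|^2-\frac\nu2\|x-u\|^2,\qquad\Phi(u)=\min_x\mathcal L(x,u).$$

Expanding the squares shows that $\mathcal L(\cdot,u)$ differs by a constant from $\mathcal P_{m\alpha}(\cdot\,;mw-(m-1)u)$. Therefore $\Phi$ is finite, and

$$\begin{aligned}q_{m\alpha,\,mw-(m-1)u}(x)&=\Phi(u)-\frac1{2\alpha}\|x-w\|^2+\frac\nu2\|x-u\|^2\\&\ge q_{\alpha,w}(x)+\Phi(u)-M_\alpha(w).\end{aligned}$$

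We have $w'=mw-(m-1)\bar u$, where $\bar u$ is the mean of $u_1,\dots,u_{m-1}$. It thus suffices to prove that $\Phi(\bar u)\ge M_\alpha(w)-4\epsilon$.

Apply (2.1) to $v_i$, with steplength $m\alpha$. For all $x$ and $u$,

$$\begin{aligned}\mathcal L(x,u)-\mathcal L(v_i,u)&=\mathcal L(x,u_i)-\mathcal L(v_i,u_i)+\nu\langle u-u_i,x-v_i\rangle\\&\ge\frac1{4m\alpha}\|x-v_i\|^2+\nu\langle u-u_i,x-v_i\rangle-2\epsilon\\&\ge-\kappa\|u-u_i\|^2-2\epsilon,\end{aligned}$$

where we used $m\alpha\nu^2=\kappa$. Consequently,

$$\Phi(u)\ge\chi_i(u)-2\epsilon,\qquad\chi_i(u)=\mathcal L(v_i,u)-\kappa\|u-u_i\|^2.$$

The function $\chi_i$ is $2\kappa$-strongly concave. Its maximizer solves $\nu(v_i-u)=2\kappa(u-u_i)$, so it equals $u_{i+1}$.

Let $p=\operatorname{prox}_{\alpha g}(w)$. By (2.2) and $\nu\le1/\alpha$, we have $\mathcal L(v_i,p)\ge M_\alpha(w)$. It follows that

$$\begin{aligned}\Phi(u_{i+1})&\ge\chi_i(p)+\kappa\|p-u_{i+1}\|^2-2\epsilon\\&\ge M_\alpha(w)-2\epsilon+\kappa\big(\|p-u_{i+1}\|^2-\|p-u_i\|^2\big).\end{aligned}$$

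The function $\Phi$ is concave, being a minimum of concave functions. Averaging over $i=0,\dots,m-2$ gives

$$\Phi(\bar u)\ge M_\alpha(w)-2\epsilon-\nu\|p-u_0\|^2.$$

By Lemma 2.1(ii), $\nu\|p-u_0\|^2\le2\nu\alpha\epsilon\le2\epsilon$, which concludes the proof. □

Set $A_k=k(k+1)/2$, and let $b_k$ be the total weight of the pairs created in Step 4 of iteration $k$.

**Lemma 3.2.** *Let Assumption 1 and (3.1) hold. For $1\le k\le K$ and $x\in\operatorname{dom}(g)$,*

$$A_k\big(F(x^{(k)})-F(x)\big)\le\frac\Lambda2\|x-x^{(0)}\|^2+E_k,\qquad E_k=\sum_{i=1}^k(i+4b_i)\epsilon_i.\tag{3.2}$$

*If all tolerances are at most $\epsilon$, then $E_k\le(1+4J(k))A_k\epsilon$.*

*Proof.* Let $\ell_i(x)=f(y^{(i)})+\langle\nabla f(y^{(i)}),x-y^{(i)}\rangle$. Using the lists at the end of iteration $k$, define

$$\psi_k(x)=\frac\Lambda2\|x-x^{(0)}\|^2+\sum_{i=1}^ki\,\ell_i(x)+\sum_j\sum_{(a,w)\in\mathcal S_j}a\,q_{a/c_j,w}(x).$$

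This quadratic function is $2L$-strongly convex, and its minimizer is $z^{(k)}$. The stored weights add up to $A_k$, so

$$\psi_k(x)\le\frac\Lambda2\|x-x^{(0)}\|^2+A_kF(x)\qquad\forall x\in\operatorname{dom}(g).\tag{3.3}$$

By Lemmas 2.1(iii) and 3.1, an operation in Step 4 which creates a pair of weight $a$ lowers the sum of the stored functions by at most $4a\epsilon_k$. Here we use that $m_ja/(r_jc_j)=a/c_{j+1}$. Hence, on all of $\mathcal H$,

$$\psi_k\ge\psi_{k-1}+k\,\ell_k+k\,q_{\alpha_k,w^{(k)}}-4b_k\epsilon_k.$$

Write $z=z^{(k-1)}$ and $p=p^{(k)}$, so that $\psi_{k-1}\ge\min\psi_{k-1}+L\|\cdot-z\|^2$. By the choice of $\alpha_k$ and $w^{(k)}$, the function

$$L\|\cdot-z\|^2+k\,\ell_k+k\,q_{\alpha_k,w^{(k)}}$$

is constant. Evaluating it at $p$ and using Lemma 2.1(ii), we obtain

$$\min\psi_k\ge\min\psi_{k-1}+k\big(\ell_k(p)+g(p)\big)+L\|p-z\|^2-(k+4b_k)\epsilon_k.\tag{3.4}$$

On the other hand, $\|x^{(k)}-y^{(k)}\|=\theta_k\|p-P_Y(z)\|\le\theta_k\|p-z\|$, because $p\in Y$. The descent lemma gives

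$$F(x^{(k)})\le(\ell_k+g)(x^{(k)})+\frac{L\theta_k^2}2\|p-z\|^2.$$

The function $\ell_k+g$ is a convex minorant of $F$. Since $A_k\theta_k=k$ and $A_k\theta_k^2\le2$, we get

$$A_kF(x^{(k)})\le A_{k-1}F(x^{(k-1)})+k\big(\ell_k(p)+g(p)\big)+L\|p-z\|^2,\tag{3.5}$$

where the first term on the right is absent for $k=1$. As $\min\psi_0=0$, (3.4) and (3.5) give $A_kF(x^{(k)})\le\min\psi_k+E_k$ by induction. Together with (3.3), this proves (3.2).

Finally, for each $j\in\{1,\dots,J(k)\}$, the pairs which have entered $\mathcal S_j$ correspond to disjoint blocks of $\{1,\dots,k\}$. Their total weight is at most $A_k$, so $\sum_{i\le k}b_i\le J(k)A_k$. □

#### 3.2.2. The convergence rate.

Given an integer $B\ge2$, we choose

$$r_0=m_0=4B,\qquad r_j=2B^{2^{j-1}},\quad m_j=r_j^2\quad(j\ge1),\qquad\Lambda=16BL.\tag{3.6}$$

**Theorem 3.1.** *Let Assumption 1 hold, and run Algorithm 2 with the parameters (3.6) and tolerances at most $\epsilon$. The first $k$ iterations make $k$ gradient calls and at most $3k$ proximal calls, and for every $x\in\operatorname{dom}(g)$,*

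$$F(x^{(k)})-F(x)\le\frac{16BL\|x-x^{(0)}\|^2}{k(k+1)}+\big(1+4J(k)\big)\epsilon,\tag{3.7}$$

*where $J(k)\le1+\log_2(2+\log_Bk)$.*

*Proof.* By induction, $n_j=2^jr_j$ and $c_j=4Bc_0/n_j$ for $j\ge1$. Therefore

$$r_jc_j=8BL\,2^{-j},\qquad\frac{m_j}{n_{j+1}}=2^{-j}\qquad\forall j\ge0.$$

The right-hand side of (3.1) is at most $\sum_jr_jc_j=16BL$, so (3.1) holds for every $K$. The number of proximal calls is

$$k+\sum_{j\ge0}m_j\lfloor k/n_{j+1}\rfloor\le3k.$$

If $j=J(k)\ge1$, then $B^{2^{j-1}}\le n_j\le k$, which gives the bound on $J(k)$. Lemma 3.2 now yields (3.7). □

With $B=2$, the parameters (3.6) depend only on $L$. This version already tolerates every exponent $p>2$.

**Corollary 3.1.** *Let Assumption 1 hold and let $F$ have a minimizer. If $\{\epsilon_k\}$ is nonincreasing and $\sum_{k\ge3}k\,\epsilon_k\log\log k<\infty$, then Algorithm 2 with the parameters (3.6) satisfies $F(x^{(k)})-F^*=\mathcal O(1/k^2)$.*

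*Proof.* Consider a pair entering $\mathcal S_j$, $j\ge1$, at iteration $t$. Its weight is at most twice the sum of the integers $i\in(t-n_j/2,t]$. Each such $i$ satisfies $\epsilon_t\le\epsilon_i$ and $j\le J(2i)$. For fixed $j$ these intervals are disjoint, so

$$E_k\le\sum_{i=1}^k\big(1+8J(2i)\big)\,i\,\epsilon_i.$$

The right-hand side is bounded, and (3.2) applies. □

#### 3.2.3. The critical tolerances, the $o(1/k^2)$ rate and strong convergence.

To reach the exact threshold we use restarts, together with a vanishing Tikhonov term. In this subsection, as in Theorem 1.2, $\epsilon_k$ is the tolerance of the $k$-th proximal *call*. For $K=1,2,4,\dots$, perform the following *epoch*, using (3.6) with $B=2$ and with $2L$ in place of $L$.

- Run $K$ iterations of Algorithm 2 from $x^{(0)}$, with smooth term $f+\frac L{2K}\|\cdot-x^{(0)}\|^2$. Call the result $\hat x_K$.
- Run $K$ iterations of Algorithm 2 from $\hat x_K$, with smooth term $f+\frac L{2K^2}\|\cdot-\hat x_K\|^2$. Call the result $\bar x_K$.

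At any time, the output is the point $\bar x_K$ of the last completed epoch.

**Theorem 3.2.** *Let Assumption 1 hold, let $\{\epsilon_k\}$ be nonincreasing, and suppose that $F$ has a minimizer. Let $x^\dagger$ be the minimizer closest to $x^{(0)}$, with $\|x^\dagger-x^{(0)}\|\le R$.*

*(i) If $\epsilon_k=\mathcal O(1/(k^2\log\log k))$, the output after $k$ proximal calls has error $\mathcal O(1/k^2)$, with a constant depending only on $L$, $R$ and $\{\epsilon_k\}$.*

*(ii) If $\epsilon_k=o(1/(k^2\log\log k))$, this error is $o(1/k^2)$, and the outputs converge strongly to $x^\dagger$.*

*Proof.* The epochs preceding epoch $K$ make at least $2(K-1)$ proximal calls, so all tolerances in epoch $K$ are at most $\epsilon_K$. By the end of epoch $K$, fewer than $12K$ proximal calls have been made, and the number of gradient calls is no larger than the number of proximal calls. Hence, after $k\ge2$ proximal calls, the last completed epoch has $K>k/24$. It suffices to prove the statements in terms of $K$.

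Let $\zeta_K=K^2(1+4J(K))\epsilon_K$. This sequence is bounded in case (i) and tends to zero in case (ii). Put $R_0=\|x^\dagger-x^{(0)}\|$. Applying (3.7) to the two runs, with $x=x^\dagger$, gives

$$F(\hat x_K)-F^*+\frac L{2K}\|\hat x_K-x^{(0)}\|^2\le\frac{LR_0^2}{2K}+\frac{64LR_0^2+\zeta_K}{K^2},\tag{3.8}$$

$$F(\bar x_K)-F^*+\frac L{2K^2}\|\bar x_K-\hat x_K\|^2\le\frac{65L\|\hat x_K-x^\dagger\|^2+\zeta_K}{K^2}.\tag{3.9}$$

By (3.8), $\|\hat x_K-x^{(0)}\|^2\le129R^2+2\zeta_K/L$. Then (3.9) proves (i).

Inequality (3.8) also shows that $F(\hat x_K)\to F^*$ and $\limsup_K\|\hat x_K-x^{(0)}\|\le R_0$. By weak lower semicontinuity, every weak cluster point of $\{\hat x_K\}$ is a minimizer within distance $R_0$ of $x^{(0)}$, and so equals $x^\dagger$. Weak convergence and the bound on the norms imply $\hat x_K\to x^\dagger$ strongly. In case (ii), the right-hand side of (3.9) is therefore $o(1/K^2)$. This gives both the rate and $\|\bar x_K-\hat x_K\|\to0$. □

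## 4. Lower bounds.

In this section $\mathcal H$ is infinite-dimensional, $Y=\mathcal H$ and, without loss of generality, $x^{(0)}=0$.

### 4.1. A hard problem.

Fix $N\ge1$ and $\epsilon>0$, and let $\omega$ be as in (1.4). Let $h$ be the smallest positive integer such that $\omega^{2^h}>N$. Define

$$\tau_h=0,\qquad\tau_j=\omega^{2^{h-j}}-1\quad(1\le j<h).$$

These numbers satisfy

$$\tau_1\le N,\qquad\tau_j\ge\tau_{j+1}^2+\tau_{j+1}\quad(1\le j<h).\tag{4.1}$$

Take an orthonormal family consisting of $d_1,\dots,d_{N+1}$ and of $e_{t,j}$, for $1\le t\le N$ and $1\le j\le h$. We say that $d_t$ and the $e_{t,j}$ belong to *stage* $t$. With $\rho=R/\sqrt{2N}$, set

$$x^*=\rho\big(d_1+\dots+d_N+\sqrt N\,d_{N+1}\big),\qquad p_{t,j}=\rho\big(d_1+\dots+d_t+\sqrt{\tau_j}\,e_{t,j}\big).$$

These points are linearly independent. Their convex hull $\Sigma$ is thus a simplex, and each $x\in\Sigma$ has unique barycentric coordinates, $x=\mu_*x^*+\sum_{t,j}\mu_{t,j}p_{t,j}$. Define

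$$f(x)=\frac L2\sum_{t,j}\langle x,e_{t,j}\rangle^2,\qquad g(x)=\begin{cases}\epsilon\sum_{t,j}j\,\mu_{t,j}&x\in\Sigma,\\\infty&x\notin\Sigma.\end{cases}\tag{4.2}$$

Assumption 1 holds, $F^*=F(x^*)=0$ and $\|x^*\|=R$.

For $x\in\Sigma$, we write $x=x_{<t}+x_{\ge t}$ for the decomposition into the stages before $t$ and the remaining ones. The next lemma shows that an error $\epsilon$ is enough to conceal all stages after $t$.

**Lemma 4.1.** *For every $x\in\Sigma$ and $1\le t\le N$, there is a point $x'\in\Sigma$ in the span of the stages $1,\dots,t$ such that*

$$x'_{<t}=x_{<t},\qquad\|x'_{\ge t}\|\le\|x_{\ge t}\|,\qquad g(x')\le g(x)+\epsilon.$$

*The barycentric coordinates of $x'$ depend only on $t$ and on those of $x$.*

*Proof.* Move the mass $\mu_*$ to $p_{t,1}$. For all $s\ge t$ and all $j$, move the original mass $\mu_{s,j}$ to $p_{t,\min\{j+1,h\}}$. Let $x'$ be the resulting point. Then $g$ increases by at most $\epsilon$, while $x_{<t}$ and the component along $d_t$ do not change.

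Put $T_{s,j}=\sum_{i\ge s}\mu_{i,j}$, so that $T_{N+1,j}=0$. We compare the squared norms of $x'_{\ge t}/\rho$ and $x_{\ge t}/\rho$, leaving out their common component along $d_t$. Since $\tau_h=0$, the first one equals

$$\tau_1\mu_*^2+\sum_{j<h}\tau_{j+1}T_{t,j}^2.\tag{4.3}$$

The second one equals

$$N\mu_*^2+\sum_{s=t+1}^N\Big(\mu_*+\sum_jT_{s,j}\Big)^2+\sum_{j}\sum_{s=t}^N\tau_j\mu_{s,j}^2,$$

which is at least

$$N\mu_*^2+\sum_{j<h}\sum_{s=t}^N\big(T_{s+1,j}^2+\tau_j\mu_{s,j}^2\big).\tag{4.4}$$

For $\tau=\tau_{j+1}$, telescoping gives

$$\tau T_{t,j}^2=\sum_{s=t}^N\big(2\tau\mu_{s,j}T_{s+1,j}+\tau\mu_{s,j}^2\big)\le\sum_{s=t}^N\big(T_{s+1,j}^2+(\tau^2+\tau)\mu_{s,j}^2\big).$$

By (4.1), it follows that (4.3) does not exceed (4.4). □

**Lemma 4.2.** *If $\langle x,d_{N+1}\rangle=0$, then $F(x)\ge\frac\epsilon6\log_2(2+\log_\omega N)$.*

*Proof.* We may assume $x\in\Sigma$. Then $\mu_*=0$, so the numbers $T_j=\sum_t\mu_{t,j}$ add up to one. Since $\sum_t\mu_{t,j}^2\ge T_j^2/N$,

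$$F(x)\ge h\epsilon+\sum_{j<h}\Big(\frac{LR^2}{4N^2}\tau_jT_j^2-\epsilon(h-j)T_j\Big).$$

We minimize each term over $T_j\in\mathbb R$ and use $\epsilon N^2/(LR^2)=\omega-2$, which gives

$$F(x)\ge h\epsilon-\epsilon\sum_{i=1}^{h-1}\frac{i^2(\omega-2)}{\omega^{2^i}-1}.$$

For $\omega\ge2$ and $n\ge1$ we have $(\omega^n-1)/(\omega-1)\ge2^n-1$. The last sum is therefore at most

$$\sum_{i\ge1}\frac{i^2}{2^{2^i}-1}=\frac13+\frac4{15}+\frac9{255}+\dots<\frac23 .$$

Thus $F(x)\ge(h-\frac23)\epsilon\ge(h+1)\epsilon/6$. Finally, $\log_\omega N<2^h$ implies $\log_2(2+\log_\omega N)\le h+1$. □

### 4.2. Arbitrary steplengths and metrics.

To deal with variable metrics we use the classical fact that an ellipsoid has a spherical section of half its dimension.

**Lemma 4.3.** *Let $D$ be a metric and $W$ a subspace of dimension $2n$. There are $\lambda>0$ and an $n$-dimensional subspace of $W$ on which $\|\cdot\|_D^2=\lambda\|\cdot\|^2$.*

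*Proof.* Diagonalize the form $\|\cdot\|_D^2$ in an orthonormal basis $v_1,\dots,v_{2n}$ of $W$, with eigenvalues $\lambda_1\le\dots\le\lambda_{2n}$, and let $\lambda=\lambda_n$. For each $i\le n$, the span of $v_i$ and $v_{n+i}$ contains a unit vector of squared $D$-norm $\lambda$. These $n$ vectors are orthogonal in both inner products. □

**Theorem 4.1.** *If $\mathcal H$ is infinite-dimensional, then $\mathcal E(N,\epsilon)\ge\frac\epsilon6\log_2(2+\log_\omega N)$.*

*Proof.* Assume $\epsilon>0$ and fix a method. We choose the orthonormal family in (4.2) while the method runs, fixing stage $t$ at the $t$-th proximal call. We maintain a finite-dimensional subspace $W$, orthogonal to the vectors already chosen, from which all later vectors will be taken. Each of the at most $2N+1$ operations below removes a bounded number of dimensions and halves the dimension at most once. The construction is therefore possible if the initial dimension of $W$ is large enough.

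*A gradient call at $x$.* Replace $W$ by $W\cap x^\perp$. Then $f(x)$ and $\nabla f(x)$ involve only vectors already chosen. If $t$ is the first stage not yet chosen, then $\langle x,d_t\rangle=0$. Hence $x\in\Sigma$ if and only if $x$ is a convex combination of the $p_{s,j}$ with $s<t$, and $g(x)$ is also determined.

*The $t$-th proximal call $(w,\alpha,D)$.* First shrink $W$ so that it is orthogonal to $Dw$ and to $Dv$ for every vector $v$ already chosen. Then shrink it by Lemma 4.3. Whatever the later choices, every $x\in\Sigma$ satisfies

$$\mathcal P_{\alpha,D}(x;w)=g(x)+\frac1{2\alpha}\Big(\|x_{<t}-w\|_D^2+\lambda\|x_{\ge t}\|^2\Big).\tag{4.5}$$

As a function of the barycentric coordinates, (4.5) does not depend on those choices. Take the coordinates of its minimizer and apply Lemma 4.1. By (4.5), the resulting point $x'$ satisfies (1.3). Choose the vectors of stage $t$ in $W$, replace $W$ by their orthogonal complement in $W$, and return $x'$, which is now determined.

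*The output $\hat x$.* Choose all remaining vectors, including $d_{N+1}$, in $W\cap\hat x^\perp$.

All answers are admissible for the resulting problem, and Lemma 4.2 applies to $\hat x$. □

*Proof of Theorem 1.1.* We use the classical lower bound for smooth convex minimization [8, 14]. It states that, for a universal $c>0$ and in sufficiently large dimension, every deterministic method making $N$ value and gradient evaluations has error at least $cLR^2/N^2$ on some convex function with $L$-Lipschitz gradient and a minimizer of norm at most $R$. This bound applies here with $g\equiv0$, since each proximal call can then be answered by its own center $w$. Together with Theorem 4.1, it gives the lower bound in (1.4).

For the upper bound, apply Theorem 3.1 with $B=\lceil\omega\rceil\le3\omega/2$ and $k=\max\{1,\lfloor N/3\rfloor\}\ge N/5$. The first iteration makes only one proximal call, so the budget is respected also when $N<3$. At a minimizer within distance $R$ of $x^{(0)}$, the right-hand side of (3.7) is at most

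$$\frac{1200LR^2}{N^2}+600\,\epsilon+\big(5+4\log_2(2+\log_\omega N)\big)\epsilon.\qquad\square$$

*Proof of Theorem 1.2.* Part (ii) and the sufficiency in (i) are contained in Theorem 3.2. For the necessity, observe that answers with tolerance $\epsilon_k$ are admissible for each of the first $k$ proximal calls. A uniform error bound $C/k^2$ and Theorem 4.1 thus imply

$$\epsilon_k\log_2(2+\log_{\omega_k}k)\le\frac{6C}{k^2},\qquad\omega_k=2+\frac{\epsilon_kk^2}{LR^2}.$$

In particular $\epsilon_k\le6C/k^2$, so $\{\omega_k\}$ is bounded. The same inequality then gives $\epsilon_k\log\log k=\mathcal O(1/k^2)$. □

### 4.3. Bounded steplengths.

**Proposition 4.1.** *Let $\mathcal H$ be infinite-dimensional. Suppose that a method always stops after finitely many calls, and that all its proximal calls have $\alpha\le\bar\alpha$, $D\succeq\eta\mathcal I$ and tolerance at least $\epsilon$. Then its worst-case error is at least $R\sqrt{2\eta\epsilon/\bar\alpha}$.*

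*Proof.* Answer all calls exactly as for $f=g\equiv0$. Choose a unit vector $d$ orthogonal to all query points and to the output. With $s=\sqrt{2\eta\epsilon/\bar\alpha}$, let

$$f\equiv0,\qquad g(x)=s\max\{-\langle x,d\rangle,-R\}.$$

The answers to the gradient calls are correct for this problem. Since $g$ is $s$-Lipschitz continuous, for all $x$ we have

$$\mathcal P_{\alpha,D}(x;w)\ge g(w)-s\|x-w\|+\frac\eta{2\bar\alpha}\|x-w\|^2\ge g(w)-\epsilon.$$

So the answer $w$ to each proximal call is admissible. The output has value $0$, while $F^*=F(Rd)=-sR$. □

For nonincreasing tolerances, a uniform $\mathcal O(1/k^2)$ guarantee in this class of methods therefore forces $\epsilon_k=\mathcal O(k^{-4})$. The methods of [6, 17] belong to this class.

## 5. An application: the total work of the inner solver.

We now let the method choose the tolerance of each call and pay for it. We consider Euclidean proximal calls only and normalize $L=R=1$. A gradient call costs $1$, and a proximal call with steplength $\alpha$ and tolerance $\epsilon>0$ costs

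$$1+(\alpha/\epsilon)^\gamma,\qquad0<\gamma\le1.\tag{5.1}$$

This models an inner solver whose error after $t$ iterations is of order $\alpha/t^{1/\gamma}$. The case $\gamma=1$ corresponds to a subgradient method applied to (1.2) with a Lipschitz continuous $g$.

A constant steplength with $\epsilon_k=k^{-p}$, $p>4$, run for $\delta^{-1/2}$ iterations, has a cost of order $\delta^{-(1+p\gamma)/2}$. Better bounds are known when the inner iteration can be modified [11] or its dual problem satisfies a growth condition [13]. Here the solver is a black box which guarantees only (1.3). The lower bound below adapts the split chain of Woodworth and Srebro [19].

**Theorem 5.1.** *Let $\mathcal H$ be infinite-dimensional, and let $W(\delta)$ be the least worst-case cost, under (5.1), of a deterministic method guaranteeing an error at most $\delta$. There are universal constants $c,C>0$ such that, for all sufficiently small $\delta$,*

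$$c\,\delta^{-(1+3\gamma)/2}\le W(\delta)\le C\,\delta^{-(1+3\gamma)/2}\log^3(1/\delta).$$

*Proof. Upper bound.* Run $K$ iterations of Algorithm 2 with $r_j=m_j=2$ and tolerance $\epsilon=K^{-2}$. Then $c_j=2$ and $J=J(K)=\lfloor\log_2K\rfloor$, so (3.1) holds with $\Lambda=2(J+2)$. By Lemma 3.2 the error is at most $(6J+5)/K^2$. This is at most $\delta$ for some $K=\mathcal O(\sqrt{\log(1/\delta)/\delta})$.

There are at most $3K$ proximal calls. The steplengths in Step 2 add up to $A_K/2$, and creating a pair of weight $a$ in Step 4 uses the two steplengths $a/4$ and $a/2$. The sum of all steplengths is thus at most $(1+J)K^2$. By Hölder's inequality, the total cost is at most

$$4K+K^{2\gamma}(3K)^{1-\gamma}\big((1+J)K^2\big)^\gamma\le7K^{1+3\gamma}(1+J)^\gamma,$$

which gives the upper bound.

*Lower bound.* Let $n$ be the largest even integer with $\delta<1/(4n^2)$. Let $\phi(t)=t^2/4$ for $|t|\le n^{-3/2}$, continued affinely on both sides to a convex $C^1$ function. Its Lipschitz constant is $s=n^{-3/2}/2$. For orthonormal vectors $d_1,\dots,d_n$, write $x_i=\langle x,d_i\rangle$, put $x_0=n^{-1/2}$, and define

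$$f(x)=\sum_{i\text{ odd}}\phi(x_{i-1}-x_i),\qquad g(x)=\sum_{i\text{ even}}\phi(x_{i-1}-x_i),$$

where $1\le i\le n$. Then $\nabla f$ is $1$-Lipschitz continuous, and $F^*=0$ is attained at the unit vector $n^{-1/2}\sum_id_i$. If $x_n=0$, Jensen's inequality gives

$$F(x)\ge n\,\phi(n^{-3/2})=\frac1{4n^2}>\delta.$$

We choose the $d_i$ while the method runs from $x^{(0)}=0$, starting with $d_1$ and taking each later vector orthogonal to all query points seen so far. Suppose that $d_1,\dots,d_t$ have been chosen, with $t$ odd. A gradient call can be answered without choosing further vectors. For a proximal call, the exact solution $p$ lies in $w+\operatorname{span}\{d_1,\dots,d_{t+1}\}$, since $g$ separates over disjoint pairs of coordinates. Removing the component $p_{t+1}d_{t+1}$ increases the proximal objective by at most

$$s|p_{t+1}|-\frac{p_{t+1}^2}{2\alpha}\le\frac{\alpha s^2}2=\frac\alpha{8n^3}.$$

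If $\alpha/\epsilon\le8n^3$, we return $p-p_{t+1}d_{t+1}$, which is admissible and does not depend on the vectors still to be chosen. Otherwise we choose $d_{t+1}$, and also $d_{t+2}$ if $t+2\le n$, and we return $p$.

If the method stops before making $n/2$ calls with $\alpha/\epsilon>8n^3$, we can choose $d_n$ orthogonal to its output, and its error exceeds $\delta$. Every finite part of the interaction is consistent with a problem of the above form. Hence the worst-case cost is at least $\frac n2(8n^3)^\gamma$, which proves the lower bound. □

## 6. Conclusions and future work.

For the objective value criterion (1.3), we have determined the order of the optimal worst-case error of deterministic methods with exact gradients in infinite dimension. The polynomial amplification of proximal errors in the known bounds is not a necessary price of acceleration. With long proximal steps it can be reduced to a factor $\log\log N$, and no choice of steplengths or variable metrics removes that factor.

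The constants have not been optimized, and we have not tested the algorithm numerically. Our lower bounds do not cover randomized methods, problems of fixed dimension, or specific regularizers such as the Total Variation, for which variable metrics may still improve the guarantees. Another open direction is to combine the flattening procedure with a backtracking estimate of $L$.
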